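# Single-Echo Estimation of Diffuse Overspread Channels without the WSSUS Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomly varying target or channel is described to second order by the autocorrelation of its spreading function, a distribution in four variables. Operator sampling recovers this autocorrelation from ensemble statistics of the echo, but a receiver sees only one realization. We determine when one realization is enough. Our channels are *diffuse*: their autocorrelation is compactly supported and acts as a bounded operator on $L^2$. The echo is observed for all time, in white noise of known level.

We prove that one deterministic weighted delta train has the following property. For every known compact support set of 4-dimensional volume zero, a single echo almost surely determines the autocorrelation of every diffuse channel that is Gaussian or satisfies a fourth-moment bound. No stationarity and no bound on the spread are needed. For support sets of positive volume with the symmetries of an autocorrelation, no sounding signal and no finite number of echoes suffice. For Gaussian diffuse channels the support need not be known, provided that it lies on finitely many $C^3$ hypersurfaces. This fails for $C^s$ hypersurfaces with any $s<3$.

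## I. Introduction

A radar or channel sounder transmits a known signal $x$ and records what a random medium returns. In the delay-Doppler model the record is

$$\boldsymbol y=\iint \boldsymbol\eta(\tau,\nu)\,M_\nu T_\tau x\;d\tau\,d\nu+\sigma\boldsymbol w. \tag{1}$$

Here $T_\tau x(t)=x(t-\tau)$, $M_\nu x(t)=e^{2\pi i\nu t}x(t)$, $\boldsymbol\eta$ is the zero-mean *spreading function*, and $\boldsymbol w$ is independent complex white Gaussian noise. With $z=(\tau,\nu)$, the quantity of interest is the autocorrelation

$$R(z,z')=\mathbb E\,\boldsymbol\eta(z)\overline{\boldsymbol\eta(z')}.$$

Kailath and Bello proposed that the spreading function can be measured when its support has area below one, and cannot when the area exceeds one [1], [2]. This was proved in [3], [4].

Second-order statistics behave differently. Under wide-sense stationarity with uncorrelated scattering (WSSUS), $R(z,z')=C(z)\delta(z-z')$. The scattering function $C$ can then be estimated even for overspread targets, as Gaarder showed [5]. After the case of area below one in [6], Pfander and Zheltov reconstructed every compactly supported $C$ from the autocorrelation of the echo of a suitable periodic delta train [7], [8]. Their estimator in [7] averages independent soundings.

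Real channels need not be WSSUS [10]. For general $R$, the results of [8], [9] assume that the autocorrelation of the echo is known exactly. They show that stable identification requires $\operatorname{supp}R$ to have volume at most one, and that some defective sets of smaller volume fail. In [7], the identifiability of WSSUS channels is attributed to the fact that their $R$ lives on a set of volume zero.

We show that volume zero is the exact criterion for a stronger property: recovery from a single realization, with no ensemble to average over.

Single-realization estimates are known for directly observed harmonizable processes. Lii and Rosenblatt treat spectra carried by lines [11] and by unknown parallel lines [12], and Napolitano treats curves [13]. In our problem the process $\boldsymbol\eta$ is not observed, and the echo mixes an arbitrarily large number of its patches.

### A. Estimation problem

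We write $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ for the trace, Hilbert–Schmidt and operator norms. We identify operators with their kernels and set $\langle R,\psi\rangle=\operatorname{tr}(\psi^*R)$. The symbol $\chi_S$ denotes both an indicator function and multiplication by it.

For a generalized process $\boldsymbol u$ and a finite-rank kernel $\psi=\sum_j g_j\otimes\overline{f_j}$, put

$$q_{\boldsymbol u}(\psi)=\sum_j\langle\boldsymbol u,g_j\rangle\overline{\langle\boldsymbol u,f_j\rangle}.$$

**Definition I.1.** A channel is *diffuse* if $R$ has compact support and is a bounded operator on $L^2(\mathbb R^2)$, so that $\mathbb E\langle\boldsymbol\eta,g\rangle\overline{\langle\boldsymbol\eta,f\rangle}=\langle Rf,g\rangle$. It is *regular* if, for some $\kappa<\infty$ and all finite-rank $\psi$,

$$\operatorname{var}q_{\boldsymbol\eta}(\psi)\le\kappa\|\psi\|_2^2. \tag{2}$$

Gaussian always means circularly symmetric Gaussian. Gaussian diffuse channels are regular, with $\kappa=\|R\|_\infty^2$. A WSSUS channel is diffuse when $C$ is bounded and compactly supported. Point scatterers and unbounded profiles, such as the Jakes spectrum, are not covered.

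For a tempered distribution $x$, equation (1) means

$$\langle\boldsymbol y,g\rangle=\langle\boldsymbol\eta,V_xg\rangle+\sigma\langle\boldsymbol w,g\rangle,\qquad V_xg(\tau,\nu)=\langle g,M_\nu T_\tau x\rangle.$$

The level $\sigma\ge0$ is known, and the data are the Hermite coefficients of $\boldsymbol y$. Let $\mathcal S$ be the set of indicators of dyadic squares. The operator $R$ is determined by the array $(\langle Rf,g\rangle)_{f,g\in\mathcal S}$. An *estimator* is a Borel map from the data to such arrays. It *recovers* a channel if it returns the array of $R$ with probability one.

Every autocorrelation support $U$ is *admissible*, meaning that $(z,z')\in U$ implies $(z',z)\in U$ and $(z,z)\in U$. We prove two sharp statements, both with one fixed sounding signal.

1. **Known support.** Let $U$ be compact and admissible. One estimator recovers from one echo all regular diffuse channels with $\operatorname{supp}R\subseteq U$ if and only if $\operatorname{vol}U=0$ (Theorems III.1 and IV.2).
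2. **Unknown support.** One estimator recovers from one echo all Gaussian diffuse channels whose $R$ is supported on finitely many unknown $C^3$ hypersurfaces (Corollary III.4). For each $s<3$ this is impossible with $C^s$ hypersurfaces (Theorem IV.3).

Both impossibility results hold for every sounding signal and every finite number of echoes.

### B. Channel sounding

A delta train on a fixed lattice $T\mathbb Z$ cannot serve all supports, because it does not detect a Doppler shift of $C$ by $1/T$. Our signal is instead a limit of the periodic weighted trains of [4], taken on finer and finer grids. Successive perturbation of periodic objects is also how Olevskii and Ulanovskii construct universal sampling sets [18].

A null set can have sections of large area, and these produce defective patterns. However, the cells with large sections have small total area, so the receiver can project their contribution away. The main algebraic step shows that the remaining pattern is never defective.

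## II. Theoretic results on autocorrelation identification

### A. Geometry of the support set

Let the *level* $N\ge4$ be a power of two. Put

$$L=N^2,\qquad D=L/16,\qquad \Gamma=\{-D,\dots,D-1\}^2.$$

Let $Q=[0,1/N)^2$ and $Q_\lambda=Q+\lambda/N$. The cells $Q_\lambda$, $\lambda\in\Gamma$, tile $\Omega_N=[-N/16,N/16)^2$. The *blocks* of $R$ are the operators $\chi_{Q_\lambda}R\chi_{Q_\mu}$. By boundedness of $R$, a block vanishes if the interior of $Q_\lambda\times Q_\mu$ misses $\operatorname{supp}R$.

**Definition II.1.** A *sparse pattern* of level $N$ is a pair $\alpha=(F,\Lambda)$, with $F\subseteq\Gamma$ and $\Lambda\subseteq(\Gamma\setminus F)^2$, such that $|F|\le D$, $|\Lambda|\le D^2/2$, and each row and column of $\Lambda$ has at most $D$ elements.

We write $\chi_\alpha$ for the indicator of $\bigcup_{\lambda\in\Gamma\setminus F}Q_\lambda$. An operator $R$ on $L^2(\Omega_N)$ is *compatible* with $\alpha$ if the nonzero blocks of $\chi_\alpha R\chi_\alpha$ are all indexed by $\Lambda$.

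**Lemma II.2.** *Let $U\subset\mathbb R^4$ be compact with $\operatorname{vol}U=0$. For all large $N$ there are sparse patterns $\alpha_N$ such that every bounded $R$ supported in $U$ is compatible with $\alpha_N$, and $\chi_{\alpha_N}\to I$ strongly.*

*Proof.* For large $N$, the set $U$ lies in the interior of $\Omega_N\times\Omega_N$. Let $\Lambda^0$ index the cubes $Q_\lambda\times Q_\mu$ whose closures meet $U$. Their total volume $v_N=|\Lambda^0|/L^2$ tends to zero.

Let $F$ consist of the $\lambda$ whose row or column in $\Lambda^0$ has more than $D$ elements, and put $\Lambda=\Lambda^0\cap(\Gamma\setminus F)^2$. Then

$$|F|\le 2|\Lambda^0|/D=512v_ND,\qquad |\Lambda|\le256v_ND^2.$$

So the pattern is sparse once $v_N\le1/512$. The cells in $F$ have total area at most $32v_N$, and the squares $\Omega_N$ exhaust the plane. ∎

### B. Finite-dimensional Gabor frames

For an $L$-periodic sequence $c$, let $G$ be the $L\times|\Gamma|$ matrix with columns

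$$g_{(a,b)}[p]=\omega^{bp}c_{p-a},\qquad \omega=e^{2\pi i/L}.$$

We will test the window $c_k=q^{k^2}$, $0\le k<L$, of the type used by Malikiosis [15]. Choose $q$ so that $q$ and $\bar q$ are algebraically independent over $\mathbb Q$. Put

$$u=q^{-2},\qquad \zeta_{(a,b)}=u^a\omega^b.$$

The numbers $\zeta_\lambda$, $\lambda\in\Gamma$, are distinct.

The first lemma adapts the classical device of differentiating twice to detect a ruled surface; compare the flecnode argument in [17].

**Lemma II.3.** *Let $f\in\mathbb C[X,Y]$ be irreducible of degree $d\le D$ and depend on both variables. Then $f$ has at most $3Dd$ zeros of the form $(\zeta_\lambda,\overline{\zeta_\mu})$ with $\lambda,\mu\in\Gamma$.*

*Proof.* Extend $\{u,\bar u\}$ to a transcendence basis of $\mathbb C$ over $\mathbb Q$. Let $\partial$ be the derivation of $\mathbb C$ with $\partial u=u$ that vanishes on the rest of the basis. It also vanishes on algebraic numbers. At a point $(X,Y)=(\zeta_{(a,b)},\overline{\zeta_\mu})$ we therefore have $\partial X=aX$ and $\partial Y=0$.

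Let a dot denote $\partial$ applied to the coefficients of a polynomial, and put $\theta f=Xf_X$. Applying $\partial$ twice to $f(X,Y)=0$ gives

$$\dot f+a\,\theta f=0,\qquad \ddot f+2a\,\theta\dot f+a^2\theta^2f=0 \tag{3}$$

at each zero under consideration. Hence these zeros also annihilate

$$g=(\theta f)^2\ddot f-2\dot f\,(\theta f)(\theta\dot f)+\dot f^{\,2}\,\theta^2f,$$

which has degree at most $3d$. If $f\nmid g$, Bézout's theorem gives at most $3d^2$ zeros, and we are done.

Suppose that $f\mid g$. Let $\mathbb K$ be the fraction field of $\mathbb C[X,Y]/(f)$. It is algebraic over the rational function field $\mathbb C(Y)$, so $\partial$ extends to $\mathbb K$ with $\partial Y=0$. Both $X$ and $\theta f$ are nonzero in $\mathbb K$. Put $\beta=\partial X/X$. Differentiating $f=0$ twice in $\mathbb K$ gives

$$\dot f+\beta\,\theta f=0,\qquad g+(\theta f)^3\,\partial\beta=0.$$

Thus $\partial\beta=0$.

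We claim that $\beta$ is rational. Let $k\subset\mathbb K$ be the kernel of $\partial$. The element $u$ is transcendental over $k$, since $\partial u\ne0$, and $\mathbb K$ is algebraic over $k(u)$. Let $X^n+\dots+e_0$ be the minimal polynomial of $X$ over $k(u)$, so $e_0\ne0$. Applying $\partial$ gives a relation of degree at most $n$ with $X^n$-coefficient $n\beta$. It must be $n\beta$ times the minimal polynomial, so $\partial e_0=n\beta e_0$. On $k(u)$ we have $\partial=u\,d/du$. Comparing the lowest terms of the Laurent expansions at $u=0$ gives $n\beta\in\mathbb Z$.

It follows that $f$ divides the polynomial $\dot f+\beta\,\theta f$. By (3), each of our zeros satisfies $(a-\beta)\theta f=0$. At most $d^2$ of them have $\theta f=0$. Those with $a=\beta$ lie on $2D$ vertical lines, each of which contains at most $d$ zeros. The total is at most $d^2+2Dd\le3Dd$. ∎

The next lemma is a crude form of the Cayley–Bacharach principle [16].

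**Lemma II.4.** *Let $Z\subset\mathbb C^2$ have at most $D^2/2$ points, with at most $3Dd$ on any irreducible curve of degree $d\le D$. Then every function on $Z$ is the restriction of a polynomial of degree at most $5D$.*

*Proof.* Assume $Z\neq\varnothing$. Since $|Z|<\binom{D+2}2$, some nonzero polynomial $f$ of degree at most $D$ vanishes on $Z$. We may take $f=f_1\cdots f_k$ with distinct irreducible factors of degrees $d_i$.

Modulo $f_i$, the polynomials of degree at most $3D+d_i$ form a space of dimension $d_i(6D+d_i+3)/2>3Dd_i$. So one of them, $g_i$, vanishes on $Z\cap\{f_i=0\}$ and is not divisible by $f_i$. The polynomial

$$g=\sum_i g_i\,f/f_i$$

vanishes on $Z$, is coprime to $f$, and has degree at most $4D$.

Homogenize $f$ and $g$, and let their degrees be $d$ and $e$. Choose a projective line $\{l=0\}$ that misses their finitely many common zeros. On this line they restrict to coprime binary forms. By Sylvester's theorem, these generate all binary forms of degree at least $d+e-1$.

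Thus every ternary form of degree $n\ge d+e-1$ agrees on $Z$ with $l$ times a form of degree $n-1$. Forms of large degree interpolate on $Z$, and $l$ has no zero there. Descending in $n$, forms of degree $d+e-2\le5D$ interpolate as well. ∎

**Theorem II.5.** *For all $c$ in a dense subset of $\mathbb C^L$, the following holds for every sparse pattern $(F,\Lambda)$. The vectors $g_\lambda$, $\lambda\in F$, are linearly independent. If $P$ is the projection onto their orthogonal complement, then the matrices $(Pg_\lambda)(Pg_\mu)^*$, $(\lambda,\mu)\in\Lambda$, are linearly independent.*

*Proof.* Let $e_p$ be the standard basis. The matrices $g_\lambda e_p^*$ and $e_pg_\lambda^*$, $\lambda\in F$, span the kernel of $W\mapsto PWP$. The assertion says that these matrices, together with $g_\lambda g_\mu^*$ for $(\lambda,\mu)\in\Lambda$, have the largest possible rank,

$$L^2-(L-|F|)^2+|\Lambda|.$$

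The entries are polynomials in $\operatorname{Re}c$ and $\operatorname{Im}c$, and there are finitely many patterns. It therefore suffices to check one window.

Take $c_k=q^{k^2}$. For $0\le i\le6D$ we have $1\le D+i-a\le8D<L$, so

$$g_\lambda[D+i]=r_i\,d_\lambda\,\zeta_\lambda^{\,i},\qquad r_i=q^{(D+i)^2},\quad d_\lambda=q^{a^2}\zeta_\lambda^D,$$

where $\lambda=(a,b)$. The Vandermonde determinant gives the first assertion.

For a polynomial $\Theta=\sum\Theta_{ij}X^iY^j$ of degree at most $6D$ in each variable, consider the functional

$$W\mapsto\sum_{i,j}\Theta_{ij}\,\frac{W[D+i,D+j]}{r_i\overline{r_j}}.$$

It sends $g_\lambda g_\mu^*$ to $d_\lambda\overline{d_\mu}\,\Theta(\zeta_\lambda,\overline{\zeta_\mu})$. It annihilates the kernel of $W\mapsto PWP$ whenever

$$\Theta=\Theta_0\prod_{\lambda\in F}(X-\zeta_\lambda)(Y-\overline{\zeta_\lambda}).$$

The set $Z=\{(\zeta_\lambda,\overline{\zeta_\mu}):(\lambda,\mu)\in\Lambda\}$ satisfies the hypotheses of Lemma II.4. Horizontal and vertical lines contain at most $D$ of its points, and Lemma II.3 covers all other irreducible curves. So we can choose $\Theta_0$, of degree at most $5D$, to vanish on all of $Z$ except any one prescribed point. This proves the second assertion. ∎

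### C. Zak transform and a universal delta train

Let $\mathcal X_N$ be the space of trains $\sum_kc_k\delta_{k/N}$ with $c$ of period $L$. Then $\mathcal X_N\subset\mathcal X_{2N}$. Let $\mathcal X$ be the completion of their union in the norm

$$\|x\|=\sup_t|x|\big([t,t+1)\big).$$

Its elements are trains $x=\sum_s x_s\delta_s$ indexed by the dyadic rationals.

For $\eta\in L^2([-A,A]^2)$, put $h(t,\tau)=\int\eta(\tau,\nu)e^{2\pi i\nu t}d\nu$. The noise-free echo is

$$\Phi_x\eta(t)=\sum_sx_s\,h(t,t-s).$$

The Cauchy–Schwarz inequality and the Plancherel–Pólya inequality for the bandlimited functions $h(\cdot,\tau)$ give

$$\|\Phi_x\eta\|^2\le(2A+1)\|x\|\int\sum_s|x_s|\,|h(s+\tau,\tau)|^2d\tau\le C_A\|x\|^2\|\eta\|^2. \tag{4}$$

Hence the echo of a diffuse channel has the bounded covariance $\Phi_xR\Phi_x^*+\sigma^2I$.

For $x\in\mathcal X_N$ we use the factorization of [4], in the form given in [7]. For $(\tau,\nu)\in Q$ and $0\le p<L$, set $t_{pj}=\tau+p/N+jN$ and

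$$(\mathcal Zy)_p=\sqrt N\sum_{j\in\mathbb Z}y(t_{pj})e^{-2\pi i\nu t_{pj}},\qquad(\mathcal V\eta)_{(a,b)}=e^{2\pi ib\tau/N}\eta\big(\tau+\tfrac aN,\nu+\tfrac bN\big).$$

These are unitary maps of $L^2(\mathbb R)$ onto $\mathbb C^L\otimes L^2(Q)$ and of $L^2(\Omega_N)$ onto $\mathbb C^\Gamma\otimes L^2(Q)$. Splitting the Doppler integral into cells gives

$$\Phi_x\eta(t_{pj})=\int_0^{1/N}(G\mathcal V\eta)_p(\tau,\nu)\,e^{2\pi i\nu t_{pj}}d\nu.$$

Therefore

$$\Phi_x=N^{-1/2}\mathcal Z^*(G\otimes I)\mathcal V\quad\text{on }L^2(\Omega_N). \tag{5}$$

Call a map $\mathcal L(W)=\sum_jA_jWB_j^*$ *elementary* if $\sum_j\|A_j\|_\infty\|B_j\|_\infty<\infty$. Let $\|\mathcal L\|_e$ be the infimum of these sums. This norm is submultiplicative, and absolutely summable series of elementary maps are elementary. The adjoint $\mathcal L^*\psi=\sum_jA_j^*\psi B_j$ satisfies

$$\|\mathcal L^*\psi\|_p\le\|\mathcal L\|_e\|\psi\|_p,\qquad p=1,2,\infty. \tag{6}$$

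We say that $x$ *resolves* $\alpha$ if there is an elementary map $\mathcal L_\alpha$ such that

$$\mathcal L_\alpha(\Phi_xR\Phi_x^*)=\chi_\alpha R\chi_\alpha \tag{7}$$

for every bounded $R$ compatible with $\alpha$.

**Theorem II.6.** *There is $x\in\mathcal X$ that resolves all sparse patterns of level $N$ for infinitely many $N$. Such $x$ form a residual subset of $\mathcal X$.*

*Proof.* Let $x_0\in\mathcal X_N$ have weights as in Theorem II.5, and fix $\alpha=(F,\Lambda)$. We show that every $x$ near $x_0$ resolves $\alpha$.

Let $B_x$ be the restriction of $\Phi_x$ to functions supported on the cells in $F$. By (5), $B_{x_0}$ is bounded below. By (4), so is $B_x$ for $x$ near $x_0$, and the projection

$$P_x=I-B_x(B_x^*B_x)^{-1}B_x^*$$

depends continuously on $x$ in norm. If $F$ is empty, take $P_x=I$. Put $\Psi_x=P_x\Phi_x$. Then $\Psi_x=\Psi_x\chi_\alpha$ and

$$\Psi_{x_0}=N^{-1/2}\mathcal Z^*(PG\otimes I)\mathcal V.$$

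By Theorem II.5, the map $W\mapsto PGWG^*P$ has a linear left inverse on matrices supported in $\Lambda$. Every linear map between matrix spaces is elementary. Tensoring with the identity, we obtain an elementary $\mathcal L_0$ such that $\mathcal L_0(\Psi_{x_0}W\Psi_{x_0}^*)=W$ for all bounded $W$ whose nonzero blocks lie in $\Lambda$.

Define

$$\mathcal T(W)=\mathcal L_0\big(\Psi_{x_0}W\Psi_{x_0}^*-\Psi_xW\Psi_x^*\big).$$

For $x$ near $x_0$ we have $\|\mathcal T\|_e<1$. If $R$ is compatible with $\alpha$ and $W=\chi_\alpha R\chi_\alpha$, then

$$\mathcal L_0\big(P_x\Phi_xR\Phi_x^*P_x\big)=\mathcal L_0(\Psi_xW\Psi_x^*)=W-\mathcal T(W).$$

Thus $\mathcal L_\alpha=\sum_{n\ge0}\mathcal T^n\mathcal L_0(P_x\,\cdot\,P_x)$ satisfies (7).

There are finitely many patterns of level $N$. Hence an open set $O_N\subset\mathcal X$, containing a dense subset of $\mathcal X_N$, resolves all of them. Each union $\bigcup_{N\ge N_0}O_N$ is open and dense in $\mathcal X$. Baire's theorem finishes the proof. ∎

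From now on we fix such an $x$, write $\Phi=\Phi_x$, and call the corresponding levels *good*. We also fix $\mathcal L_\alpha$ for each of the countably many sparse patterns of good level.

## III. Autocorrelation estimation

### A. Estimator construction

If $\boldsymbol y$ has covariance $\Sigma$, then $\mathbb E\,q_{\boldsymbol y}(\psi)=\langle\Sigma,\psi\rangle$ and $\mathbb E|q_{\boldsymbol y}(\psi)|\le\|\Sigma\|_\infty\|\psi\|_1$.

Let $\Pi_n$ project onto the first $n$ Hermite functions. For trace-class $\psi$, choose a subsequence along which $\|\psi-\Pi_n\psi\Pi_n\|_1$ is summable. Along it, $q_{\boldsymbol y}(\Pi_n\psi\Pi_n)$ converges almost surely for every diffuse channel. This defines $q_{\boldsymbol y}(\psi)$ as a Borel function of the data that does not depend on the channel.

For finite-rank $\psi$ on $L^2(\mathbb R^2)$, set

$$\widehat R_\alpha(\psi)=q_{\boldsymbol y}(\mathcal L_\alpha^*\psi)-\sigma^2\langle I,\mathcal L_\alpha^*\psi\rangle.$$

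A *dyadic set* is a nonempty finite union of closed dyadic cubes in $\mathbb R^4$. For such a set $V$ and $f,g\in\mathcal S$, we use the finite-rank kernel

$$\psi_{V,f,g}(z,z')=\chi_V(z,z')\,g(z)f(z'),\qquad\|\psi_{V,f,g}\|_2^2\le\operatorname{vol}V. \tag{8}$$

Restricting a quadratic estimator to a known support, so as to reduce its Hilbert–Schmidt norm, is familiar from time-varying spectrum estimation [14].

### B. Bias-variance analysis

The mean of $\widehat R_\alpha(\psi)$ is

$$m_\alpha(R,\psi)=\langle\Phi R\Phi^*,\mathcal L_\alpha^*\psi\rangle.$$

Suppose that $R$ is compatible with $\alpha$ and supported in $V$. The difference $g\otimes f-\psi_{V,f,g}$ is a finite sum of indicators of dyadic cubes whose interiors miss $V$. So (7) gives

$$m_\alpha(R,\psi_{V,f,g})=\langle R\chi_\alpha f,\chi_\alpha g\rangle. \tag{9}$$

The same argument applies when $f$ and $g$ are indicators of finite unions of dyadic squares.

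For the variance, expand $q_{\boldsymbol y}(\psi)$ into $q_{\boldsymbol\eta}(\Phi^*\psi\Phi)$, $\sigma^2q_{\boldsymbol w}(\psi)$ and two cross terms. Each cross term has second moment at most $\sigma^2\|\Phi R\Phi^*\|_\infty\|\psi\|_2^2$, as the singular value decomposition of $\psi$ shows. Thus the echo of a regular channel satisfies (2) with some constant $\kappa'$. By Fatou's lemma this extends to trace-class $\psi$. Now (6) and (8) give

$$\operatorname{var}\widehat R_\alpha(\psi_{V,f,g})\le\kappa'\|\mathcal L_\alpha\|_e^2\operatorname{vol}V. \tag{10}$$

The volume of the cover therefore plays the role that the reciprocal of the number of soundings plays in [7]. We obtain our first main result.

**Theorem III.1.** *Let $x$ be the train of Theorem II.6, and let $U\subset\mathbb R^4$ be compact with $\operatorname{vol}U=0$. There is an estimator, depending only on $x$, $U$ and $\sigma$, that recovers from one echo every regular diffuse channel with $\operatorname{supp}R\subseteq U$.*

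*Proof.* Choose dyadic sets $V_n\supseteq U$ with $\operatorname{vol}V_n\le2^{-n}$, and take $\alpha_N$ from Lemma II.2. For each large good $N$, equations (9) and (10) and the Borel–Cantelli lemma give

$$\widehat R_{\alpha_N}(\psi_{V_n,f,g})\longrightarrow\langle R\chi_{\alpha_N}f,\chi_{\alpha_N}g\rangle\quad\text{almost surely.}$$

Let $N\to\infty$ through good levels. Almost surely, for all $f,g\in\mathcal S$,

$$\langle Rf,g\rangle=\lim_N\lim_n\widehat R_{\alpha_N}(\psi_{V_n,f,g}).\qquad∎$$

**Remark III.2.** Suppose in addition that all sections of $U$ in both variables have area below $1/16$. By compactness, the set $F$ in Lemma II.2 is then empty for large $N$, and a single periodic train suffices. This covers channels that are only wide-sense stationary ($\nu=\nu'$), or only have uncorrelated scattering ($\tau=\tau'$), whatever their spread.

### C. Unknown support

To search over supports we must charge for their complexity. A *code* assigns to each dyadic set a length $\ell(V)\in[1,\infty]$, with $\sum_Ve^{-\ell(V)}\le1$. A compact set $U$ is *$\ell$-thin* if

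$$\lim_{v\to0}v\,\ell_U(v)=0,\qquad\ell_U(v)=\inf\{\ell(V):V\supseteq U,\ \operatorname{vol}V\le v\}.$$

Thin sets have volume zero.

**Theorem III.3.** *For every code $\ell$ there is an estimator that recovers, from one echo of $x$, every Gaussian diffuse channel for which $\operatorname{supp}R$ is $\ell$-thin.*

*Proof.* Replace $\ell(V)$ by the infimum of $\sum_i(\ell(V_i)+1)$ over finite decompositions $V=\bigcup_iV_i$. This is again a code, because $\sum_{k\ge1}e^{-k}<1$. Thin sets stay thin, and finite unions of thin sets are now thin. Let $\mathcal R$ be the set of bounded positive operators with thin support.

*Test kernels.* For a dyadic set $V$ and $k\in\mathbb N$, let $E$ be the set of points over which either section of $V$ has area greater than $k\operatorname{vol}V$. Up to a null set, $E$ is a finite union of dyadic squares, and its area is at most $2/k$. For $f,g\in\mathcal S$, let $\psi_V$ be the kernel (8) formed with $f\chi_{E^c}$ and $g\chi_{E^c}$. By Schur's test,

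$$\|\psi_V\|_2^2\le\operatorname{vol}V,\qquad\|\psi_V\|_\infty\le k\operatorname{vol}V. \tag{11}$$

Say that the data *fit* $R\in\mathcal R$ if, for every $\alpha,f,g,k$,

$$\sup_{V:\ \ell(V)\operatorname{vol}V\le1}\ \frac{|\widehat R_\alpha(\psi_V)-m_\alpha(R,\psi_V)|}{\sqrt{\ell(V)\operatorname{vol}V}}<\infty. \tag{12}$$

*The data fit the true autocorrelation.* For Gaussian $\boldsymbol y$ with covariance $\Sigma$, trace-class $\psi$ and $t\ge1$, the Hanson–Wright inequality [19] gives

$$\mathbb P\Big(|q_{\boldsymbol y}(\psi)-\mathbb Eq_{\boldsymbol y}(\psi)|>C\|\Sigma\|_\infty\big(\|\psi\|_2\sqrt t+\|\psi\|_\infty t\big)\Big)\le4e^{-t},$$

with an absolute constant $C$. Apply this to $\mathcal L_\alpha^*\psi_V$ with $t=\ell(V)$. By (6), (11) and the Borel–Cantelli lemma, (12) holds almost surely. There are only countably many choices of $\alpha,f,g,k$.

*The data fit at most one element of $\mathcal R$.* Suppose they fit $R_1$ and $R_2$. The union $U$ of the two supports is thin. Take $\alpha=\alpha_N$ from Lemma II.2 at a large good level, and put $W=\chi_\alpha(R_1-R_2)\chi_\alpha$.

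Let $V\supseteq U$ satisfy $\ell(V)\operatorname{vol}V\le1$. By (9) and (12),

$$|\langle Wf,g\rangle|\le C_k\sqrt{\ell(V)\operatorname{vol}V}+\|W\|_\infty(\|f\|+\|g\|)\sqrt{2/k},$$

where $C_k$ does not depend on $V$. Thinness lets us make the first term arbitrarily small. Letting $k\to\infty$ gives $W=0$, and letting $N\to\infty$ gives $R_1=R_2$.

*Measurability.* The sets $\{0\le R\le nI,\ \operatorname{supp}R\subseteq V\}$ are compact in the space of arrays, and $m_\alpha(\cdot,\psi)$ is continuous on each of them. Thinness can be tested along $v=2^{-j}$, so $\mathcal R$ is obtained from these sets by countable unions and intersections.

The set of fitting pairs is therefore Borel, and it projects injectively to the data. By the Lusin–Souslin theorem [20, §15.A], the map from the data to the unique fitting $R$ is Borel, with a Borel domain. Extended by zero, it is the required estimator. ∎

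By a *$C^s$ hypersurface* we mean the graph of a $C^s$ function over one of the four coordinate hyperplanes of $\mathbb R^4$. Noninteger $s$ is understood in the Hölder sense. Every compact piece of a $C^3$ submanifold of dimension three lies in finitely many such graphs.

**Corollary III.4.** *One estimator recovers, from one echo of $x$, every Gaussian diffuse channel whose autocorrelation is supported on a finite union of $C^3$ hypersurfaces. It needs no knowledge of the hypersurfaces, their number, or the spread. In particular, it decides almost surely whether such a channel is WSSUS.*

*Proof.* Let $I_A=[-A,A]^3$, $A\in\mathbb N$. By the Kolmogorov–Tikhomirov bound [21, Theorem 2.7.1], the unit ball of $C^3(I_A)$ contains, for each $j\ge0$, a uniform $2^{-j}$-net with at most $\exp(c_A2^j)$ elements.

Enumerate by $\iota=1,2,\dots$ the quadruples consisting of a coordinate direction, integers $A,k\ge1$, and a rational polynomial $p$ in three variables. For each $\iota$, each $j$ and each element $h$ of the net, consider the slab over $I_A$ of half-width $2^{-k-j}$ around the graph of $p+2^{-k}h$. Enclose it in a dyadic set of at most twice its volume, that is, of volume at most $32A^32^{-k-j}$. Give this set the length

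$$\iota+j+1+c_A2^j.$$

Taking the least length assigned to each set, and $\infty$ if there is none, defines a code.

Let $U$ be the graph over $I_A$ of a $C^3$ function $\phi$. For any $k$, choose $p$ with $\|\phi-p\|_{C^3(I_A)}\le2^{-k}$. For every $j$, one of the associated slabs contains $U$. Taking the least $j$ with $32A^32^{-k-j}\le v$ gives

$$\limsup_{v\to0}v\,\ell_U(v)\le64A^3c_A2^{-k}.$$

Since $k$ is arbitrary, $U$ is thin. Close the code under finite unions, as in the preceding proof, and apply Theorem III.3. ∎

## IV. Limits of estimation

Let $S\subset\mathbb R^2$ be compact. For a self-adjoint $K$ on $L^2(S)$ with $\|K\|_\infty\le1/2$, let $\mathbb P_K$ be the law of the Gaussian spreading function with covariance $I+K$ on $L^2(S)$. We regard it as a law on coefficient sequences in a fixed orthonormal basis. Thus $\mathbb P_0$ is the WSSUS channel with $C=\chi_S$.

For any sounding signal, the echo is a measurable function of these coefficients and the noise, and the function does not depend on $K$. Absolute continuity between laws of spreading functions therefore passes to the echoes. We establish it by the second moment method, as in detection problems such as [22].

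**Lemma IV.1.** *Let $K$ and $K_m$ be random self-adjoint operators of norm at most $1/2$, with $K_m\to K$ weakly. Suppose that $\|K_m\|_2\le C_m$ for deterministic constants $C_m$. Let $\widetilde K_m$ be an independent copy of $K_m$, and let $J\in\mathbb N$. If*

$$\sup_m\mathbb E\det(I-K_m\widetilde K_m)^{-J}<\infty,$$

*then the mixture $\mathbb E\,\mathbb P_K^{\otimes J}$ is absolutely continuous with respect to $\mathbb P_0^{\otimes J}$.*

*Proof.* Let $\Pi_n$ now project onto the first $n$ basis vectors. Consider the likelihood ratio of the mixture for the first $n$ coefficients of each of the $J$ realizations. A finite-dimensional Gaussian integral gives its second moment under $\mathbb P_0^{\otimes J}$ as

$$a_n(K)=\mathbb E\det(I-\Pi_nK\Pi_n\widetilde K\Pi_n)^{-J}.$$

The ratios form a martingale, so $a_n$ is nondecreasing in $n$. For fixed $m$, dominated convergence gives $a_n(K_m)\to\mathbb E\det(I-K_m\widetilde K_m)^{-J}$. For fixed $n$, it gives $a_n(K_m)\to a_n(K)$. Hence $\sup_na_n(K)<\infty$. The martingale is bounded in $L^2$, and its limit is the required density. ∎

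### A. Positive volume

**Theorem IV.2.** *Let $U$ be compact and admissible with $\operatorname{vol}U>0$. There are two Gaussian diffuse channels, with distinct autocorrelations supported in $U$, such that no estimator recovers both from finitely many independent echoes. This holds for all sounding signals, even when $\sigma=0$.*

*Proof.* Put $S=\{z:(z,z)\in U\}$, so that $U\subseteq S\times S$. Let $K$ have kernel $\varepsilon\chi_U$, with $\varepsilon>0$ small. It is nonzero, self-adjoint and Hilbert–Schmidt. Both $I$ and $I+K$, as operators on $L^2(S)$, are supported in $U$.

Lemma IV.1 with $K_m=K$ gives $\mathbb P_K^{\otimes J}\ll\mathbb P_0^{\otimes J}$ for every $J$. An estimator that almost surely returns $I$ for the first channel therefore also returns $I$ for the second. ∎

### B. Rough hypersurfaces

By Theorem III.1, any two distinct Gaussian diffuse channels with null supports can be told apart from one echo. Nevertheless, no single estimator recovers them all. The obstruction appears as soon as the smoothness drops below that of Corollary III.4.

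**Theorem IV.3.** *Let $s<3$ and $J\in\mathbb N$, and fix any $J$ sounding signals. Suppose that a test based on $J$ independent echoes almost surely accepts the Gaussian WSSUS channel with $C=\chi_{[0,1]\times[0,5]}$. Then it also almost surely accepts some Gaussian diffuse channel that is not WSSUS and whose autocorrelation is supported on three $C^s$ hypersurfaces. In particular, Corollary III.4 fails for $C^s$.*

*Proof.* We may assume $2<s<3$. Fix $r\in(s,3)$ and $S=[0,1]\times[0,5]$.

*A random hypersurface.* Choose $b\in C_c^\infty((-1,2)^3)$ with $b\ge0$ and $b=1$ on $[0,1]^3$. Let $\xi_{jk}$ be independent and uniform on $[0,1]$. For $v=(\tau,\nu,t)\in\mathbb R^3$, set

$$\phi(v)=\nu+\gamma\sum_{j\ge0}2^{-jr}\sum_{k\in\mathbb Z^3}\xi_{jk}\,b(2^jv-k).$$

The series converges in $C^s$. For small $\gamma>0$ and all values of the coefficients,

$$0\le\phi-\nu\le1,\qquad\tfrac12\le\partial_\nu\phi\le2. \tag{13}$$

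Let $\rho_m=m\chi_{[0,1/m]}$, and let $A_m$ have kernel

$$A_m(\tau,\nu;t,\nu')=\chi_{[0,1]^3}(\tau,\nu,t)\,\rho_m\big(\nu'-2-\phi(\tau,\nu,t)\big).$$

By (13), its row integrals are at most $1$ and its column integrals are at most $2$. Hence $\|A_m\|_\infty\le\sqrt2$. Also $\|A_m\|_2^2\le m$. The operators $A_m$ converge weakly to an operator $A$ supported on the graph $\nu'=2+\phi$, and $\langle A\chi_S,\chi_S\rangle=1$.

Put $K=\varepsilon(A+A^*)$ and $K_m=\varepsilon(A_m+A_m^*)$, with $0<\varepsilon<1/6$. Then $I+K$ is supported on this graph, its mirror image, and the hyperplane $\nu=\nu'$. It is not WSSUS. It remains to verify the hypothesis of Lemma IV.1 for small $\varepsilon$.

*Expansion in cycles.* Tildes denote independent copies. The input and output cells of $A_m$ are disjoint, since they have $\nu'\ge2$ and $\nu\le1$ respectively. Hence

$$\operatorname{tr}(K_m\widetilde K_m)^l=2\varepsilon^{2l}T_l,\qquad T_l=\operatorname{tr}(A_m\widetilde A_m^*)^l.$$

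Let $p$ be the probability density obtained by convolving $\rho_m$ with its reflection. With $z_i=(\tau_i,\nu_i)$ and $z_{l+1}=z_1$,

$$T_l=\int_{[0,1]^{3l}}\prod_{i=1}^lp\big(\phi(z_i,t_i)-\widetilde\phi(z_{i+1},t_i)\big)\,dz\,dt\ \ge0. \tag{14}$$

The exponential formula for permutations gives

$$\det(I-K_m\widetilde K_m)^{-J}=\exp\Big(2J\sum_{l\ge1}\frac{\varepsilon^{2l}T_l}l\Big)=\sum_{n\ge0}\frac{\varepsilon^{2n}}{n!}\sum_{\pi\in\mathfrak S_n}\ \prod_{\text{cycles }c\text{ of }\pi}2J\,T_{|c|}. \tag{15}$$

*A conditional bound.* Fix a set $E\subset[0,1]^3$ of fewer than $n$ points. Let $\mathcal G$ be generated by $\widetilde\phi$ and by those $\xi_{jk}$ whose cube $2^{-j}(k+[-1,2]^3)$ meets $E$. The values of $\phi$ on $E$ are $\mathcal G$-measurable. We claim that

$$\mathbb E[T_l\mid\mathcal G]\le C^l\,n, \tag{16}$$

with $C$ depending only on $r$ and $\gamma$. This plays the role of Berman's local nondeterminism [23].

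In (14), extend the range of $\nu_2,\dots,\nu_l$ to $\mathbb R$. Replace these variables by

$$\theta_i=\phi(z_i,t_i)-\widetilde\phi(z_{i+1},t_i),\qquad1\le i<l.$$

By (13), this is a triangular change of variables, and

$$T_l\le2^{l-1}\int p(\Theta)\prod_{i<l}p(\theta_i)\;d\theta\,d\nu_1\,d\tau\,dt,\qquad\Theta=\phi(z_l,t_l)-\widetilde\phi(z_1,t_l).$$

Here $\nu_2,\dots,\nu_l$ are now functions of the integration variables and of the random coefficients.

Fix the integration variables. Put $v=(z_1,t_1)$ and $\Delta=\min\{1,\operatorname{dist}_\infty(v,E)\}$, which is positive for almost every $v$. Let $j$ be least with $3\cdot2^{-j}<\Delta$, and choose $k$ with $v\in2^{-j}(k+[0,1)^3)$. Then $2^{-j}\ge\Delta/6$, and $\xi=\xi_{jk}$ is not among the generators of $\mathcal G$.

Let $w_i$ be the total derivative of $\phi(z_i,t_i)$ with respect to $\xi$, with all other coefficients fixed. Then $w_1=\gamma2^{-jr}$. Since $\theta_i$ is fixed, (13) gives $d\nu_{i+1}/d\xi\ge w_i/2$. Since $b\ge0$, it follows that $w_{i+1}\ge w_i/4$. Therefore

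$$\frac{d\Theta}{d\xi}=w_l\ge4^{1-l}\gamma(\Delta/6)^r,\qquad\int_0^1p(\Theta)\,d\xi\le4^{l-1}\gamma^{-1}(6/\Delta)^r.$$

The densities $p(\theta_i)$ integrate to one. Because $r<3$,

$$\int_{[0,1]^3}\Delta^{-r}dv\le1+\sum_{e\in E}\int_{[0,1]^3}|v-e|_\infty^{-r}dv\le C_r\,n.$$

This proves (16).

*Summation.* Suppose that $l_1+\dots+l_h=n$. Write $T_{l_1}\cdots T_{l_{h-1}}$ as an integral using (14). Its integrand involves $\phi$ at fewer than $n$ fixed points, so (16) applies to the last factor $T_{l_h}$. By Tonelli's theorem and induction,

$$\mathbb E\,T_{l_1}\cdots T_{l_h}\le C^nn^h.$$

Now use $\sum_{\pi\in\mathfrak S_n}a^{\#\text{cycles}(\pi)}=a(a+1)\cdots(a+n-1)$ with $a=2Jn$. The expectation of (15) is at most

$$1+\sum_{n\ge1}(C\varepsilon^2)^n\binom{2Jn+n-1}{n}\le\sum_{n\ge0}\big(2^{2J+1}C\varepsilon^2\big)^n.$$

For small $\varepsilon$ this is finite, uniformly in $m$. By Lemma IV.1, every event of probability one for the WSSUS channel also has probability one for the channel $I+K$, for almost every $\phi$. ∎

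## V. Conclusion

For regular diffuse channels with a known compact admissible support set, one noisy echo determines the autocorrelation exactly when that set has volume zero. A single delta train serves all such sets, including those of overspread channels with no stationarity.

For Gaussian diffuse channels, the same echo determines the autocorrelation when its support lies on finitely many unknown $C^3$ hypersurfaces. Below this smoothness, even the WSSUS hypothesis cannot be decided with probability one.

These are statements about an infinitely long, infinite-bandwidth record. The train is obtained by a category argument, and we do not bound the constants $\|\mathcal L_\alpha\|_e$. Rates for finite records, and the case of unbounded covariance operators, are not addressed here.
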